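# A NEWTON METHOD WITH MONOTONE SUBPROBLEMS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Jacobian of a pseudomonotone mapping on $\mathbf R^n$ with Lipschitz derivative becomes positive definite after adding an arbitrarily small multiple of the identity and a rank-one term of controlled size. This leads to a Josephy-Newton-type method for variational inequalities with such mappings over arbitrary closed convex sets. Apart from finitely many repeated steps, an iteration requires one evaluation of the mapping and its Jacobian, one strongly monotone affine subproblem, and one projection. If a solution exists, the whole sequence converges, and an $\varepsilon$-solution in the sense of the gap function is found in $O(1/\varepsilon)$ iterations, independently of the dimension. Under a local error bound, which allows nonisolated solutions, the convergence has R-order $3/2$. We also prove that in high dimension every deterministic method needs $\varepsilon^{-3/5}$ evaluations, up to a logarithmic factor. Hence the exponent $2/5$ known for monotone problems cannot be attained.

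## 1 INTRODUCTION

Let $C\subset\mathbf R^n$ be closed and convex, and let $F:\mathbf R^n\to\mathbf R^n$ have a locally Lipschitz derivative $F'$. We consider the problem VIP$(F,C)$ of finding

$$x\in C\quad\text{with}\quad \langle F(x),w-x\rangle\ge0\quad\text{for all }w\in C .$$

Its solution set $S$ is assumed nonempty. We write $P_C$ for the projection onto $C$, and $r(x)=\|x-P_C[x-F(x)]\|$ for the natural residual. A matrix $A$, not necessarily symmetric, is called positive semidefinite if $\langle Ah,h\rangle\ge0$ for all $h$.

The mapping $F$ is *pseudomonotone* on a set if any two of its points satisfy

$$\langle F(x),w-x\rangle\ge0\ \Longrightarrow\ \langle F(w),w-x\rangle\ge0 .$$

If this holds on $C$, then every $\bar x\in S$ has the Minty property

$$\langle F(w),w-\bar x\rangle\ge0\quad\text{for all }w\in C. \tag{1.1}$$

Solodov [14] showed that (1.1) suffices for global convergence of a family of separation and projection methods, which includes the regularized Josephy-Newton method of [16]. The superlinear convergence in [14, Section 4], however, requires monotonicity. The subproblems are made strongly monotone by adding $\mu I$ to $F'(x)$, and fast convergence needs $\mu\to0$.

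For pseudomonotone problems these two requirements conflict. Take

$$F(x)=(2-\tanh x_2)\,(x_1,1),\qquad C=\{x\in\mathbf R^2\mid x_2\ge0\}.$$

This is a positive multiple of a monotone mapping, so it is pseudomonotone, and $S=\{0\}$. At $x=(t,0)$ the regularized subproblem is monotone only if $\mu\ge1$. Its solution $(t\mu/(2+\mu),0)$ then retains at least one third of the error.

Later work avoids this conflict in different ways. Extragradient methods have simple steps and need $O(\varepsilon^{-2})$ iterations under (1.1) [5]. The second-order method of Lin and Jordan [10] needs $O(\varepsilon^{-1})$ iterations; see also [8]. Its subproblems are nonlinear and in general nonmonotone, and a solver for them is assumed. Its superlinear variant requires a strong form of (1.1). The ellipsoid method of [2] runs in polynomial time, but its iteration bound depends on $n$ and gives no superlinear rate. For monotone problems there are Newton proximal extragradient methods with and without a parameter search [11, 1], and the optimal second-order complexity is now known to be of order $\varepsilon^{-2/5}$ [17, 18]. For monotone equations, superlinear convergence under an error bound is proved in [19].

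We resolve the conflict under the following assumption, which covers every mapping that is pseudomonotone on $\mathbf R^n$.

**(A)** *Either $F$ is pseudomonotone on an open convex set containing $C$; or $F$ is pseudomonotone on $C$, the interior of $C$ is nonempty, and $F$ has no zero on the boundary of $C$.*

Our method solves only strongly monotone affine problems over $C$ and needs no problem constants. Under (A) it converges (Theorem 1), has complexity $O(\varepsilon^{-1})$ (Theorem 2), and has R-order $3/2$ if a local error bound holds (Theorem 3). We know of no earlier method for pseudomonotone problems that attains either rate with one monotone subproblem per iteration. Theorem 4 gives a lower bound with exponent $3/5$ for deterministic methods. We do not close the gap between the exponents $3/5$ and $1$.

The starting point is the inequality

$$\langle F'(x)h,h\rangle\ \ge\ -\sqrt{2L\,|\langle F(x),h\rangle|}\qquad\text{whenever }\|h\|=1. \tag{1.2}$$

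It quantifies the known fact that the Jacobian of a pseudomonotone mapping is positive semidefinite on $F(x)^\perp$ [9, 4]. The proof resembles that of Glaeser's inequality [6]. Rank-one terms like the one below are classical in characterizations of pseudoconvexity [3]. What we need is an explicit coefficient that stays under control near zeros of $F$.

**Lemma 1.1**

(a) *Suppose that $F$ is pseudomonotone and $F'$ is $L$-Lipschitz, $L>0$, on the closed ball of radius $a\in(0,\infty]$ about $x$, and that $\|F'(x)\|\le La$. Then (1.2) holds.*

(b) *Suppose that $F(x)\ne0$ and that $x$ lies in a convex set with nonempty interior on which $F$ is pseudomonotone. Then (1.2) holds with $L=5\|F'(x)\|^2/\|F(x)\|$.*

(c) *If (1.2) holds, then for every $\mu>0$ the matrix*

$$F'(x)+\frac\mu2 I+\frac{4L^2}{\mu^3}F(x)F(x)^\top$$

*is positive semidefinite.*

**Proof** Fix a unit vector $h$ and put $\varphi(t)=\langle F(x+th),h\rangle$.

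(a) Suppose $\lambda:=-\varphi'(0)>0$, and let $t=\lambda/L\le a$. Taylor's formula gives

$$\varphi(-t)\ge\varphi(0)+\frac{\lambda^2}{2L},\qquad \varphi(t)\le\varphi(0)-\frac{\lambda^2}{2L}.$$

Pseudomonotonicity excludes $\varphi(-t)>0>\varphi(t)$. Hence $|\varphi(0)|\ge\lambda^2/(2L)$, which is (1.2).

(b) At an interior point of the set, $\varphi(0)=0$ implies $\varphi(t)\ge0$ for small $t>0$. So $F'$ is positive semidefinite on $F^\perp$ there. Since $F(x)\neq0$, this property passes to $x$ by continuity. Split $h$ into its components along and orthogonal to $F(x)$. With $b=|\langle F(x),h\rangle|/\|F(x)\|\le1$, we get

$$\langle F'(x)h,h\rangle\ge-\|F'(x)\|(2b+b^2). \tag{1.3}$$

Now use $2b+b^2\le3\sqrt b$.

(c) Put $p=|\langle F(x),h\rangle|$. The arithmetic-geometric mean inequality gives

$$3\cdot\frac\mu6+\frac{4L^2p^2}{\mu^3}\ge4\Big(\frac{L^2p^2}{54}\Big)^{1/4}\ge\sqrt{2Lp}.\qquad\square$$

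By (a), (b) and compactness, assumption (A) implies that (1.2) holds with a single constant on each bounded subset of $C$.

## 2 THE ALGORITHM AND ITS GLOBAL CONVERGENCE

The method keeps a proximal center $x^k$, a linearization point $y^k$, and two error measures $\rho_k$ and $\theta_k$.

**Algorithm 2.1** Choose $y^0\in C$ and $L_{-1}>0$. Set $x^0=y^0$, $\theta_0=0$, $\rho_0=\|F(y^0)\|$ and $k=0$.

**Stopping test.** If $\rho_k=0$, stop. Otherwise put $L_k=L_{k-1}$, $g^k=F(y^k)$ and $J_k=F'(y^k)$.

**Correction step.** Put

$$\delta_k=\max\Big\{\sqrt{\rho_k/(100L_k)},\ \theta_k\Big\},\qquad \mu_k=100L_k\delta_k .$$

Let $\nu_k$ be the least $\nu\in[0,4L_k^2/\mu_k^3]$ for which $J_k+\frac{\mu_k}2I+\nu g^k(g^k)^\top$ is positive semidefinite. If there is none, double $L_k$ and repeat this step.

**Affine subproblem.** Let $y^{k+1}$ solve VIP$(F_k,C)$, where

$$F_k(z)=g^k+J_k(z-y^k)+\mu_k(z-x^k)+\nu_k\big(\langle g^k,z-y^k\rangle-\mu_k\theta_k^2\big)g^k . \tag{2.1}$$

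With $d^k=y^{k+1}-y^k$, test whether

$$\|F(y^{k+1})-g^k-J_kd^k\|\le\tfrac12L_k\|d^k\|^2,\qquad \|F'(y^{k+1})-J_k\|\le L_k\|d^k\|. \tag{2.2}$$

If either inequality fails, double $L_k$ and return to the correction step.

**Projection step.** Compute

$$x^{k+1}=P_C\big[x^k-F(y^{k+1})/\mu_k\big],\qquad s_k=\|d^k\|+\theta_k,\qquad \rho_{k+1}=2\mu_ks_k,$$

$$\theta_{k+1}=\Big(\tfrac2{\mu_k}\langle F(y^{k+1}),y^{k+1}-x^{k+1}\rangle+\|y^{k+1}-x^k\|^2-\|x^{k+1}-x^k\|^2\Big)^{1/2}.$$

Increase $k$ by one and repeat.

The mapping $F_k$ is affine and strongly monotone with modulus $\mu_k/2$, so the subproblem has exactly one solution. It is a linear system if $C=\mathbf R^n$, and a linear complementarity problem with a positive definite matrix if $C=\mathbf R^n_+$.

The rank-one matrix in (2.1) can be very large. It is harmless because it changes only the coefficient of $g^k$, and $-g^k$ is nearly normal to $C$. For this to be useful the coefficient must decrease. The shift $\mu_k\theta_k^2$ guarantees that it does.

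The number $\mu_k\theta_{k+1}^2/2$ is the regularized gap of the proximal subproblem at $y^{k+1}$. Its use with an extragradient update goes back to [15]. Taking the model from the preceding trial point is in the spirit of [13, 1].

**Lemma 2.2** *Algorithm 2.1 is well defined, and for every $k$,*

$$\|x^k-y^k\|\le\theta_k,\qquad \langle F(y^k),y^k-w\rangle\le\rho_k\big(\|y^k-w\|+\theta_k\big)\quad\forall w\in C. \tag{2.3}$$

*Every trial point, accepted or not, satisfies $\|d^k\|\le5\delta_k$. For the accepted values we have $s_k\le6\delta_k$ and*

$$\theta_{k+1}\le\frac{s_k^2}{200\,\delta_k}+3\delta_ks_k\sqrt{\nu_k\mu_k}\le\frac{s_k}{10}. \tag{2.4}$$

*If $\bar x\in S$ satisfies (1.1), then*

$$\|x^{k+1}-\bar x\|^2+4\theta_{k+1}^2\le\|x^k-\bar x\|^2+4\theta_k^2-\tfrac13s_k^2. \tag{2.5}$$

**Proof** Relation (2.3) holds for $k=0$. Assume it for some $k$ with $\rho_k>0$. We omit the index $k$, write $z=y^{k+1}$, and mark the other new quantities by $+$. The parameters satisfy

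$$\theta\le\delta,\qquad\rho\le\mu\delta,\qquad\delta\sqrt{\nu\mu}\le\tfrac1{50}. \tag{2.6}$$

Put $p=\langle g,d\rangle$. We have $\langle F_k(z),d\rangle\le0$ and $\langle Jd,d\rangle+\nu p^2\ge-\frac\mu2\|d\|^2$. Therefore

$$(1-\nu\mu\theta^2)\,p+\tfrac\mu2\|d\|^2\le\mu\theta\|d\|. \tag{2.7}$$

By (2.6), the coefficient of $p$ lies in $[\frac12,1]$. Since $\theta\|d\|-\frac12\|d\|^2\le\frac12\theta^2$, it follows that $p\le\mu\theta^2$. On the other hand, (2.3) with $w=z$ gives $p\ge-\rho s$. Inserting this in (2.7) yields $\frac12\|d\|^2\le2\delta\|d\|+\delta^2$. Thus $\|d\|\le5\delta$ and $s\le6\delta$.

As $L_k$ is doubled, $\mu$ tends to infinity and $\delta$ does not increase. So $\nu=0$ eventually becomes admissible, and the trial points stay in a bounded set. Since $F'$ is locally Lipschitz, (2.2) holds after finitely many doublings.

We next estimate the error of the accepted point. Define

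$$\omega=\mu\theta^2+\rho s,\qquad \tau=\nu(\mu\theta^2-p),\qquad e=F(z)-g-Jd .$$

The two bounds on $p$ give $0\le\tau\le\nu\omega$, and (2.6) gives $\omega\le2\mu\delta s$. By (2.1),

$$F(z)+\mu(z-x)=F_k(z)+e+\tau g .$$

For $w\in C$ we have $\langle F_k(z),z-w\rangle\le0$. By (2.3) we also have

$$\langle g,z-w\rangle=p+\langle g,y-w\rangle\le\omega+\rho\|z-w\|.$$

Since $\tau\ge0$, these relations combine to give

$$\langle F(z)+\mu(z-x),z-w\rangle\le(\|e\|+\nu\omega\rho)\|z-w\|+\nu\omega^2\quad\forall w\in C. \tag{2.8}$$

Put $v=\mu(x-x^+)$ and $\eta=\langle F(z)-v,z-x^+\rangle$. The projection step means that

$$\langle F(z)-v,w-x^+\rangle\ge0\quad\forall w\in C. \tag{2.9}$$

In particular $\eta\ge0$. Expanding squares in the definition of $\theta_+$, we find

$$\theta_+^2=\frac{2\eta}\mu+\|z-x^+\|^2=\frac2\mu\langle F(z)+\mu(z-x),z-x^+\rangle-\|z-x^+\|^2 .$$

The first expression shows that $\theta_+$ is real, that $\|z-x^+\|\le\theta_+$, and that $\eta\le\mu\theta_+^2/2$. In the second expression apply (2.8) with $w=x^+$, and maximize over $\|z-x^+\|$. This gives

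$$\theta_+\le\frac{\|e\|+\nu\omega\rho}\mu+\omega\sqrt{\frac{2\nu}\mu}\le\frac{s^2}{200\,\delta}+2\nu\mu\delta^2s+2\sqrt2\,\delta s\sqrt{\nu\mu}.$$

Both inequalities in (2.4) now follow from (2.6) and $s\le6\delta$.

Next, $\|z-x\|\le s$, so $\|v\|\le\mu(s+\theta_+)\le\rho_+$. Also $\eta\le\rho_+\theta_+$. By (2.9),

$$\langle F(z),z-w\rangle\le\langle v,z-w\rangle+\eta\le\rho_+\big(\|z-w\|+\theta_+\big)\quad\forall w\in C .$$

This proves (2.3) for $k+1$.

Finally, take $w=\bar x$ in (2.9) and use $\langle F(z),z-\bar x\rangle\ge0$. We obtain

$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\|z-x\|^2+\theta_+^2 .$$

From $s\le\|z-x\|+2\theta$ we get $\|z-x\|^2\ge s^2/2-4\theta^2$. Together with $5\theta_+^2\le s^2/20$, this yields (2.5). $\square$

By (2.3), the method can stop only at a solution. From now on we assume that it does not stop. The first theorem needs no generalized monotonicity beyond (1.1).

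**Theorem 1** *If some $\bar x\in S$ satisfies (1.1), then $\{x^k\}$ and $\{y^k\}$ are bounded and have a common accumulation point in $S$. If every $\bar x\in S$ satisfies (1.1), in particular under (A), then both sequences converge to the same solution.*

**Proof** By (2.5) and (2.3), both sequences are bounded and $s_k\to0$. Hence $\theta_k\to0$ and $x^k-y^k\to0$.

We have $L_{k+1}\ge L_k$ and $\theta_{k+1}\le s_k/10\le\sqrt{2\delta_ks_k}$. So every trial value of $\delta_{k+1}$ satisfies

$$\delta_{k+1}\le\sqrt{2\delta_ks_k},\qquad\text{with equality if }L_{k+1}=L_k . \tag{2.10}$$

Thus $\delta_{k+1}\le\delta_k/2+s_k$, and $\delta_k\to0$. All trial points therefore lie in one bounded set, and (2.2) fails only finitely often in the entire run.

If $\{L_k\}$ is bounded, then $\mu_k\to0$ and so $\rho_k\to0$. Otherwise there are infinitely many $k$ for which the last doubling takes place in the correction step. The value of $\mu_k$ rejected there is less than $2\|J_k\|$, since otherwise $\nu=0$ would be admissible. The accepted value is then at most $4\|J_k\|$. Hence $\rho_{k+1}=2\mu_ks_k\to0$ along these indices.

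In both cases (2.3) yields a common accumulation point $x^*\in S$. If $x^*$ satisfies (1.1), then $\|x^k-x^*\|^2+4\theta_k^2$ is nonincreasing and has a subsequence tending to zero. So it tends to zero. $\square$

## 3 RATES OF CONVERGENCE

### 3.1 GLOBAL COMPLEXITY

Let $R=\operatorname{dist}(y^0,S)$. We call $y\in C$ an *$\varepsilon$-solution* if

$$\langle F(y),y-w\rangle\le\varepsilon\,(\|y-w\|+R)\quad\text{for all }w\in C .$$

For $C=\mathbf R^n$ this says exactly that $\|F(y)\|\le\varepsilon$. If $C$ has diameter $D$, it implies that the gap $\max_{w\in C}\langle F(y),y-w\rangle$, which is the measure used in [10], is at most $2\varepsilon D$.

**Theorem 2** *Suppose (A) holds. Then $\bar L=\sup_kL_k$ is finite, and the entire run contains $\log_2(\bar L/L_{-1})$ doublings. For every $\varepsilon>0$, all but at most*

$$4000\,\frac{\bar LR^2}\varepsilon+\max\Big\{0,\log_2\frac{\rho_0}\varepsilon\Big\}+2$$

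*of the points $y^k$ are $\varepsilon$-solutions.*

*If $F'$ is $L$-Lipschitz on $C$ and (1.2) holds on $C$, then $\bar L\le\max\{L_{-1},2L\}$. This is the case whenever $F$ is pseudomonotone on $\mathbf R^n$ and $F'$ is $L$-Lipschitz there.*

**Proof** All iterates and trial points lie in a compact convex subset of $C$. Under (A), there is a constant $L$ such that (1.2) holds and $F'$ is $L$-Lipschitz on that subset. By Lemma 1.1(c), no doubling occurs once $L_k\ge L$. Together with Lemma 1.1(a), this proves the assertions about $\bar L$.

Apply (2.5) with a solution nearest to $y^0$. It gives $\theta_k\le R/2$ and $\sum_ks_k^2\le3R^2$. By (2.3), the point $y^k$ is therefore an $\varepsilon$-solution whenever $\rho_k\le\varepsilon$.

Put $\Lambda=100\bar L$. Then $\mu_k\le\sqrt{\Lambda\rho_k}+\Lambda\theta_k$, so

$$\rho_{k+1}=2\mu_ks_k\le\tfrac12\rho_k+\Lambda(3s_k^2+\theta_k^2).$$

By (2.4), $\sum_k(3s_k^2+\theta_k^2)\le10R^2$. Unrolling the recursion gives $\rho_k\le2^{-k}\rho_0+b_k$, where $b_k\ge0$ and $\sum_kb_k\le20\Lambda R^2$. If $\rho_k>\varepsilon$, then $b_k>\varepsilon/2$ or $2^{-k}\rho_0>\varepsilon/2$. Counting the indices of each kind completes the proof. $\square$

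Thus, for mappings that are pseudomonotone with Lipschitz derivative on $\mathbf R^n$, the bound involves neither the dimension nor the size of $F'$.

### 3.2 LOCAL SUPERLINEAR CONVERGENCE

No switch to a separate local method is needed.

**Theorem 3** *Suppose (A) holds, and let $x^*$ be the limit of the iterates. Assume that for some $\kappa>0$,*

$$\operatorname{dist}(y,S)\le\kappa\,r(y)\quad\text{for all }y\in C\text{ near }x^* . \tag{3.1}$$

*Then there are $c>0$ and $\gamma\in(0,1)$ such that*

$$\|x^k-x^*\|+\|y^k-x^*\|\le c\,\gamma^{(3/2)^k}\quad\text{for all }k .$$

**Proof** We take $k$ large throughout, and $c$ denotes constants independent of $k$. By Theorem 2 and (2.10), we have $L_k=\bar L$, $\delta_{k+1}=\sqrt{2\delta_ks_k}$ and $\mu_k\to0$.

We first prove linear convergence. Taking $w=P_C[y^k-F(y^k)]$ in (2.3) gives

$$r(y^k)^2\le\langle F(y^k),y^k-w\rangle\le\rho_k\big(r(y^k)+\theta_k\big).$$

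So $r(y^k)\le\rho_k+\sqrt{\rho_k\theta_k}$. Since $\kappa\sqrt{\rho_k\theta_k}\le\theta_k+\kappa^2\rho_k/4$, condition (3.1) implies

$$\operatorname{dist}(x^k,S)\le2\theta_k+c\rho_k .$$

Now apply (2.5) with a solution nearest to $x^k$. As $\sqrt{24}<5$, we get

$$s_k\le5\theta_k+c\rho_k . \tag{3.2}$$

By (2.4), it follows that $s_{k+1}\le s_k/2+c\mu_ks_k\le\frac34s_k$. Consequently

$$\|y^k-x^*\|\le\sum_{j\ge k}\|d^j\|\le4s_k\le24\delta_k . \tag{3.3}$$

We next show that $\nu_k\mu_k$ is bounded. This is where the minimality of $\nu_k$ is used.

Suppose $F(x^*)=0$. Then $F'(x^*)$ is positive semidefinite by (1.2). Summing the second inequality in (2.2) and using (3.3), we obtain

$$\|J_k-F'(x^*)\|\le24\bar L\delta_k\le\mu_k/2 .$$

Hence $\nu_k=0$.

Suppose instead that $F(x^*)\neq0$. By (1.2), $J_k$ is positive semidefinite on $(g^k)^\perp$, so (1.3) holds at $y^k$. Since $2\|J_k\|b\le\mu_k/2+2\|J_k\|^2b^2/\mu_k$, we obtain

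$$\nu_k\le\frac{2\|J_k\|^2/\mu_k+\|J_k\|}{\|g^k\|^2}\le\frac c{\mu_k}.$$

In both cases, (2.4) gives $\theta_{k+1}\le s_k^2/(200\delta_k)+c\delta_ks_k$. Also $\rho_{k+1}=200\bar L\delta_ks_k$. Put $\chi_k=s_k/\delta_k\le6$. Dividing (3.2) at index $k+1$ by $\delta_{k+1}$, we find

$$\chi_{k+1}\le\frac{\chi_k^{3/2}}{40\sqrt2}+c\,\delta_k\sqrt{\chi_k},\qquad \delta_{k+1}=\delta_k\sqrt{2\chi_k}.$$

In particular $\chi_{k+1}\le\chi_k/20+c\delta_k$, so $\chi_k\to0$. Therefore $u_k=\chi_k+\delta_k$ tends to zero and satisfies $u_{k+1}\le c\,u_k^{3/2}$. The assertion follows from (3.3) and $\|x^k-y^k\|\le\delta_k$. $\square$

## 4 A LOWER BOUND

Lemma 1.1 might suggest that smooth pseudomonotone problems are as easy as monotone ones. We show that they are not. Consider deterministic methods that query points one at a time. At each point the method learns the germ of $F$, and so all available derivatives. Its output counts as a query.

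**Theorem 4** *There are absolute constants $c$ and $Q_0$ with the following property. Let $L,R,\varepsilon>0$, let $Q=LR^2/\varepsilon\ge Q_0$, and let $n\ge2Q^{3/5}$. For every deterministic method there is a mapping $F$, pseudomonotone on $\mathbf R^n$, with $L$-Lipschitz derivative and a zero of norm at most $R$, such that $\|F\|>\varepsilon$ at the first $\lfloor Q^{3/5}/(\ln Q)^c\rfloor$ query points.*

The resisting oracle and the smoothed maximum in the proof are standard devices [12, 7]. The additional idea is to activate many copies of such a function one after another, along a nested family of convex sets whose normal field remains uniformly smooth.

**Proof** Fix an integer $m\ge2$, and put

$$K=m^2,\qquad T=m^3,\qquad q=\lceil\log_2K\rceil+4 .$$

The symbol $\lesssim$ hides a fixed power of $q$. The symbols $D$ and $D^2$ denote first and second derivatives in arbitrary unit directions. We write $Y_+=\max\{Y,0\}$.

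We use the following observation twice. Suppose that at most $K$ numbers satisfy $\sum_i(Y_i)_+^q=1$. Put $v_i=(Y_i)_+^{q-1}$ and $p_i=v_i+K^{-3}$. Separating the cases $Y_i\ge1/8$ and $Y_i<1/8$ shows that

$$1\le\sum_iv_i\lesssim1,\qquad\max_iv_i\ge\frac1K,\qquad (Y_i)_+^{q-2}+(Y_i)_+^{q-3}\lesssim p_i . \tag{4.1}$$

If the $Y_i$ are $C^2$ functions, it follows that

$$|Dv_i|\lesssim p_i|DY_i|,\qquad|D^2v_i|\lesssim p_i\big(|DY_i|^2+|D^2Y_i|\big). \tag{4.2}$$

*One block.* Define $f:\mathbf R^m\to\mathbf R$ implicitly by

$$\sum_{i=1}^m\big(4m-2i-\xi_i-f(\xi)\big)_+^q=1 . \tag{4.3}$$

By the implicit function theorem, $f$ is of class $C^4$. Its epigraph is a sublevel set of a convex function, so $f$ is convex. Moreover,

$$\max_i(4m-2i-\xi_i)-1\le f(\xi)<\max_i(4m-2i-\xi_i). \tag{4.4}$$

Let $Y_i$ be the expressions in parentheses in (4.3). The gradient of $f$ is $u=-v/\sum_iv_i$, so $m^{-1/2}\le\|u\|\le1$ and $|DY_i|\le2$. By (4.1), the vectors $p$ and $v$ have comparable $\ell_1$ norms and comparable $\ell_2$ norms. The first part of (4.2) therefore gives $\|Du\|\lesssim\|u\|$. Hence $|D^2Y_i|\lesssim1$, and the second part of (4.2) gives

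$$\|Du\|+\|D^2u\|\lesssim\|u\| . \tag{4.5}$$

*Nested convex sets.* Let $\phi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\phi'(s)=c_q(s(1-s))^q$ on $[0,1]$. Here $c_q\le(2q+1)4^q$. Separating the cases $s(1-s)\ge1/8$ and $s(1-s)<1/8$, we get $|\phi''|\lesssim\phi'+1/K$. For $b=1,\dots,K$ put

$$a_b(\tau)=\tau/K+6\phi(\tau-b+1)-6 .$$

Then

$$1/K\le a_b'\lesssim1,\qquad|a_b''|\lesssim a_b' . \tag{4.6}$$

Split $x\in\mathbf R^T$ into $K$ consecutive blocks $x_{(b)}\in\mathbf R^m$, and define the convex functions

$$\Phi_\tau(x)=\sum_{b=1}^K\Big(\frac{f(x_{(b)})}m+a_b(\tau)\Big)_+^q .$$

The equation $\Phi_{t(x)}(x)=1$ determines a $C^4$ function $t$. From now on let

$$Y_b=\frac{f(x_{(b)})}m+a_b(t(x)),$$

with $v_b$ and $p_b$ defined as above. Let $u_b$ be the gradient of $x\mapsto f(x_{(b)})$. Put

$$V=\sum_bv_bu_b,\qquad\sigma=\sum_bv_b\,a_b'(t),\qquad\text{so that}\qquad\nabla t=-\frac V{m\sigma}.$$

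The vectors $u_b$ are mutually orthogonal. Hence $K^{-1}m^{-1/2}\le\|V\|\lesssim1$. Also $\sigma\ge1/K$.

Fix a smooth function $\zeta$ that equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, and vanishes on $[2,\infty)$. Define

$$G(x)=\zeta\big(t(x)/K\big)\,\frac{V(x)}{\|V(x)\|}.$$

*Pseudomonotonicity.* The vector $V(x)$ is a positive multiple of the gradient at $x$ of $\Phi_\tau$, with $\tau=t(x)$ held fixed. Convexity gives

$$\langle V(x),w-x\rangle\ge0\ \Longrightarrow\ t(w)\le t(x)\ \Longrightarrow\ \langle V(w),w-x\rangle\ge0 .$$

This proves the required implication for $G$ when $G(x)\ne0$. If $G(x)=0$, then either $G(w)=0$ or $t(w)<2K\le t(x)$, and the implication holds again.

Consider the point with all coordinates equal to $6m$. There $\Phi_{2K}=0$ by (4.4), so $t>2K$. Thus $G$ has a zero of norm $6m^{5/2}$.

*Smoothness.* Put $\lambda=\|\nabla t\|$. The bounds on $V$ and $\sigma$ imply

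$$\lambda\lesssim m,\qquad m\lambda\sigma=\|V\|,\qquad\sum_bp_ba_b'\lesssim\sigma,\qquad\Big(\sum_bp_b^2\|u_b\|^2\Big)^{1/2}\lesssim\|V\| . \tag{4.7}$$

We have $|DY_b|\le1+a_b'\lambda$, so $|Dv_b|\lesssim p_b(1+a_b'\lambda)$. In differentiating $V$, sum the terms containing $a_b'$ by the triangle inequality, and the other terms by orthogonality of the blocks. With (4.5)–(4.7) this yields

$$\|DV\|\lesssim\|V\|+\lambda\sigma\lesssim\|V\|,\qquad|D\sigma|\lesssim\sigma(1+\lambda).$$

Differentiating the formula for $\nabla t$ now gives $|D^2t|\lesssim\lambda(1+\lambda)\lesssim m\lambda$. By (4.6),

$$|DY_b|^2+|D^2Y_b|\lesssim1+a_b'm\lambda,\qquad\text{and so}\qquad|D^2v_b|\lesssim p_b(1+a_b'm\lambda).$$

Summing as before, we get

$$\|D^2V\|\lesssim\|V\|+m\lambda\sigma\lesssim\|V\| .$$

Hence the first two derivatives of $V/\|V\|$ are $\lesssim1$. So are those of $t/K$, because $K=m^2$. We conclude that $G'$ is Lipschitz with a constant $L_G\lesssim1$.

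*Hidden coordinates.* For $1\le j\le T$, let

$$O_j=\{x\in\mathbf R^T\mid |x_l|<1/4\text{ for all }l\ge j\}.$$

Suppose that coordinate $j$ is entry $i$ of block $b$, and let $x\in O_j$. By (4.4),

$$f(x_{(b)})\ge4m-2i-\tfrac54>m .$$

So all terms after the $i$-th in equation (4.3) for this block vanish. Moreover $a_b(b)>0$, so $\Phi_b(x)>1$ and $t(x)<b\le K$. For a later block $b'$ we then have $f(x_{(b')})<4m$ and $a_{b'}(t(x))\le-5$, so its term in $\Phi_{t(x)}(x)$ vanishes too.

Therefore, on the open set $O_j$, the mapping $G$ has norm one and coincides with the mapping constructed without any of these terms. That mapping depends only on the first $j$ coordinates, and its other components are zero.

*The resisting oracle.* Let $\alpha=R/(6m^{5/2})$. For an $n\times T$ matrix $W$ with orthonormal columns, put

$$F(x)=2\varepsilon\,W\,G(W^\top x/\alpha).$$

This mapping is pseudomonotone and has a zero of norm $R$. Its derivative is Lipschitz with constant $72\,\varepsilon L_Gm^5/R^2$.

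Suppose $n\ge2T$. When the $j$-th query is made, choose the $j$-th column of $W$ orthogonal to the earlier columns and to the first $j$ queries. The later columns will also be orthogonal to this query. Its image under $W^\top/\alpha$ therefore lies in $O_j$, and the answer is determined by the columns already chosen. All answers are thus consistent with the final mapping, and $\|F\|=2\varepsilon$ at the first $T$ queries.

Finally, $L_G$ is at most a fixed power of $q$. For large $Q$ we may therefore take $m=\lfloor Q^{1/5}/(\ln Q)^{c'}\rfloor$, with an absolute constant $c'>0$, so that $72L_Gm^5\le Q$. Then $F'$ is $L$-Lipschitz, $2T\le n$, and $T=m^3\ge Q^{3/5}/(\ln Q)^c$ for a suitable absolute constant $c$. $\square$

The monotone results [17, 18] are stated for bounded sets, and Theorem 4 carries over to that setting. Let $C$ be the ball of radius $2R$ about the origin, and let $\bar x$ be the zero found above. For $x\in C$ and a normal vector $v$ to $C$ at $x$, inequality (1.1) gives $\|F(x)+v\|\ge\|v\|/3$. Hence $\|F(x)+v\|\ge\|F(x)\|/4$, so the constraint changes the residual only by a constant factor.

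## 5 CONCLUDING REMARKS

The Minty property (1.1) is enough for global convergence, as in [14]. Pseudomonotonicity, in the form (A), also gives the curvature bound (1.2). That bound lets the regularization vanish while the Newton subproblems remain strongly monotone. One algorithm then has a global $O(\varepsilon^{-1})$ bound and, under the error bound (3.1), local R-order $3/2$.

Two questions remain open. First, Theorems 2 and 4 place the optimal deterministic exponent for pseudomonotone problems with Lipschitz derivative in $[3/5,1]$, strictly above the monotone exponent, but do not determine it. Second, suppose that $F$ is pseudomonotone only on $C$ and vanishes at a boundary point. Theorem 1 still gives convergence, but we have not proved the rates of Section 3 in that case.
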